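# Lifelong Location Privacy in Truthful Crowdsourced Spectrum Sensing: The Price of a Third Stop

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spectrum-sensing auctions are repeated indefinitely, while their bidders keep the same homes. We determine the cost of keeping every round truthful while making the entire history ε-differentially private between any two homes within distance r. Travel is Euclidean, task bundles are public, and the administrator is trusted. For two bidders and small ε, the optimal expected excess social cost per round is Θ(r/ε) if bundles have at most two sensing locations, and Θ(r/ε^{3/2}) if they may have three or more. Without truthfulness it is Θ(r/ε) for every bundle size. Our mechanism extends to n bidders with an additional factor of O(ln n) per winner of an optimal solution.**

## I. Introduction

In crowdsourced spectrum sensing (CSS), an administrator pays mobile users to take measurements at designated locations. Jin and Zhang [1] model this as a reverse auction, in which a participant's cost is determined by his round trip from a base location through a bundle of sensing locations. They show that published winner lists expose base locations. Their remedy, PriCSS, is a truthful and differentially private auction.

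The attacks in [1] draw on several rounds, but the guarantee covers only one. Suppose that a mechanism uses fresh randomness in each round and gives two base locations different winning probabilities. Repeating the round then distinguishes those locations with probability tending to one. The usual defense is to perturb each location once and reuse the result. That defense ignores incentives.

We therefore ask whether a truthful sensing auction can protect a base location for life, with a loss per round that does not grow with time. It can, and the optimal loss depends on the largest bundle size γ.

**Theorem 1.** *There is an absolute constant $\varepsilon_*>0$ such that the following holds in the model of Section III. Let $r>0$, $0<\varepsilon\le\varepsilon_*$ and $0\le\delta\le\varepsilon^{5/2}$. With two participants, the smallest worst-case excess cost per round of an $(r,\varepsilon,\delta)$-private mechanism is as follows, with absolute constants.*

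| | $\gamma\le2$ | $\gamma\ge3$ |
|---|---|---|
| No incentive requirement | $\Theta(r/\varepsilon)$ | $\Theta(r/\varepsilon)$ |
| Truthful | $\Theta(r/\varepsilon)$ | $\Theta(r/\varepsilon^{3/2})$ |

The threshold is geometric. With three stops, the best visiting order depends on the starting point, so the cost has a crease where that order changes. Truthfulness transfers the crease to the winning probability, and creases in many directions leak the location.

We make three contributions. First, we prove the lower bound, which needs only $O(\varepsilon^{-6})$ rounds. Second, we deduce that for $\gamma\ge3$ no truthful mechanism with bounded excess cost offers lifelong geo-indistinguishability on the plane. Third, we design a matching scheme, EverCSS, with the following properties for any number $n$ of participants.

- **Lifelong location privacy.** The guarantee has $\delta=0$. It covers all winner lists and all payments to other participants.
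- **Approximate social cost minimization.** The excess cost does not depend on the number of rounds or the size of the region.
- **Truthfulness.** Bidding the true cost is optimal for every outcome of the noise. Registering a false base location brings no expected gain.

## II. Related Work

The closest works are PriCSS [1], [2] and other private crowdsensing auctions [3], [4]. Huang and Kannan [5] show that the exponential mechanism can be made truthful for any welfare maximization problem. These guarantees concern one execution and degrade under repetition.

Geo-indistinguishability is due to Andrés et al. [6]. Reusing noise against repeated observation appears in RAPPOR [7], and Yu et al. [8] study longitudinal attacks on locations. Hu, Nguyen and Rahimian [9] obtain tight bounds for a single matching under metric privacy, without incentives. To our knowledge, no earlier work determines the cost of truthfulness and lifelong location privacy together.

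Several of our tools are borrowed. The lower bound combines an envelope argument [10] with the Fourier method of geometric discrepancy [11]. Muthukrishnan and Nikolov [12] used half-space discrepancy to bound the error of private range counting. For $\gamma\le2$, we apply the Laplace debiasing formula of [13] (see also [14]) to a density. For $\gamma\ge3$, we add noise in a hierarchical basis [15], in the spirit of private wavelet transforms [16]. We also use a sine–arcsine inversion suggested by Krivine's rounding [17].

## III. System and Adversary Models

### A. System Model

There are $n\ge2$ participants. Each first registers a point $z_i\in\mathbb R^2$, which the administrator cannot verify. A mechanism may ignore this report, so the bid-only mechanisms of [1] are included.

Each round has a finite nonempty set of subtasks located in the plane. Participant $i$ has a public bundle $L_i$ of between 1 and γ subtasks, and every subtask belongs to at least two bundles. As in [1], with the price of a unit of distance set to one, the cost of performing $L$ from $x$ is

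$$v_L(x)=\eta|L|+\text{length of the shortest round trip from $x$ through $L$},$$

where $\eta\ge0$ is public. Write $\underline v_L=\min_xv_L(x)$. True and claimed costs lie in $[\underline v_L,\infty)$. After receiving the claims, the administrator selects winners whose bundles cover all subtasks and makes payments. Utility is payment minus the true cost of the work won.

A *schedule* is a fixed finite sequence of rounds. The mechanism sees it one round at a time and is not told when it ends. It may keep state and reuse randomness. Mechanisms are measurable and have finite expected payments. A participant *acts as a resident of $x$* if he registers $x$ and always claims $v_L(x)$.

**Definition 1.** A mechanism is *truthful* if, for every schedule and all fixed reports of the others, a participant maximizes his expected total utility by reporting his true base location and true costs, whatever those costs are. It is *weakly truthful* if, under the same conditions, a participant whose costs are always $v_L(x)$ cannot gain by acting as a resident of another point instead of $x$.

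Truthfulness implies weak truthfulness. We achieve the former and prove lower bounds against the latter.

The *social cost* of a round is the total true cost of its winners. The *excess cost* is its expectation under honest reports minus the minimum cost $\mathsf{OPT}$ of a cover. The worst case in Theorem 1 is over schedules, rounds and the locations of residents.

### B. Adversary Model

The administrator is trusted, but all participants other than $i$ may collude. Their *view* consists of every winner list and every payment except those to $i$.

**Definition 2.** A mechanism is *$(r,\varepsilon,\delta)$-private* if, for every schedule, participant $i$, fixed reports of the others, event $\mathcal S$ and $|x-x'|\le r$,

$$P_x(\mathcal S)\le e^\varepsilon P_{x'}(\mathcal S)+\delta.$$

Here $P_x$ is the law of the view when $i$ acts as a resident of $x$. The mechanism is *$\varepsilon_0$-geo-indistinguishable* if it is $(r,\varepsilon_0r,0)$-private for every $r>0$.

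Iterating the definition gives, for each positive integer $j$,

$$P_x(\mathcal S)\le e^{j\varepsilon}\big(P_{x'}(\mathcal S)+j\delta\big)\quad\text{if }|x-x'|\le jr.\tag{1}$$

Throughout, $C$ denotes an absolute constant that may change between occurrences.

## IV. Participant Selection without Truthfulness

We first establish the top row of Theorem 1.

For the upper bound, obtain $Y_i$ by adding Laplace noise of scale $\sqrt2r/\varepsilon$ to each coordinate of $z_i$, once. In every round, select an optimal cover for the costs $v_{L_i}(Y_i)$ and pay nothing. This is $(r,\varepsilon,0)$-private by post-processing. Since $v_L$ is 2-Lipschitz, the excess cost for residents is at most $2\sum_i\mathbb E|Y_i-z_i|=O(nr/\varepsilon)$.

For the lower bound, let $j=\lfloor1/\varepsilon\rfloor$. Use one subtask, with participant 2 at distance $jr/2$ from it. Let $f_0$ and $f_1$ be the winning probabilities of participant 1 at distances $0$ and $jr$. The two excess costs are at least $jr(1-f_0)$ and $jrf_1$. For small ε and $\delta\le\varepsilon^{5/2}$, Eq. (1) gives $f_0\le ef_1+1/2$. One of the excess costs is therefore $\Omega(r/\varepsilon)$. This applies to every entry of the table.

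## V. Three Stops Give You Away

**Theorem 2.** *For $r>0$ and $0<\varepsilon\le\varepsilon_*$, there are a disk $\mathcal B$ and a two-participant schedule of $O(\varepsilon^{-6})$ rounds, each with three subtasks, with the following property. Let participant 1 reside at a uniformly random point of $\mathcal B$ and participant 2 at the origin. Then every weakly truthful $(r,\varepsilon,\delta)$-private mechanism with $\delta\le\varepsilon^{5/2}$ has average excess cost $\Omega(r\varepsilon^{-3/2})$ per round. The disk and all subtasks lie within distance $O(r\varepsilon^{-3/2})$ of the origin.*

### A. The Schedule

Rescale so that $r=1$. Put $\Lambda=c_1\varepsilon^{-3/2}$ and $A=\Lambda/\zeta$. The small absolute constants $\zeta,c_1,c_2$ are fixed below, and $\varepsilon_*$ is chosen last. In particular, $\Lambda\ge\lceil1/\varepsilon\rceil\ge2$. Let $\mathcal B$ be the disk of radius $25\Lambda$ about the origin.

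A pair $\ell=(\theta,s)\in[0,\pi)\times[-\Lambda,\Lambda]$ defines coordinates

$$u=x\cdot(\cos\theta,\sin\theta),\qquad w=x\cdot n_\theta-s,\qquad n_\theta=(-\sin\theta,\cos\theta).$$

In the round associated with $\ell$, both participants bid for all three subtasks. These have $(u,w)$-coordinates $b_0=(-A,0)$ and $b_\pm=(-2A,\pm A)$.

Partition the parameter rectangle into $T=O(\Lambda^4)$ congruent cells, with sides at most $c_2/\Lambda^2$ in θ and $c_2/\Lambda$ in $s$. Round $t$ uses the center $\ell_t$ of the $t$-th cell. Let $v_t(x)$ and $f_t(x)$ be the cost and winning probability of participant 1 in that round when he resides at $x$. Let $e_t$ be the excess cost averaged over $x\in\mathcal B$.

Fix a round and work on the square $|u|,|w|\le30\Lambda$. Define

$$F(u,w)=3\eta+(2+\sqrt2)A+|(u,w)-b_0|+|(u,w)-b_+|.$$

Then

$$\nabla F=\Big(1+\tfrac2{\sqrt5},-\tfrac1{\sqrt5}\Big)+O(\zeta),\qquad \nabla^2F=O(\zeta/\Lambda).\tag{2}$$

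For small ζ we have $1.8\le F_u\le2$ and $-1/2\le F_w\le0$.

Up to reversal there are three visiting orders. Two have costs $F(u,\pm w)$ and length $(3+\sqrt2+\sqrt5)A+O(\Lambda)$. The third has length $(2\sqrt2+2\sqrt5)A+O(\Lambda)$, which is larger for small ζ. Hence $v_t=F(u,|w|)$.

Participant 2 has cost $c_*=F(0,|s|)$. For $|w|\le\Lambda$,

$$v_t-c_*\text{ is within }\Lambda/2\text{ of a number between }1.8u\text{ and }2u.\tag{3}$$

Let $\mathcal D$ be the part of the square where $|w|\le\Lambda$ and $|v_t-c_*|\le35\Lambda$. By (3), $\mathcal D$ lies in $\mathcal B$ and contains $\{|u|\le17\Lambda,\ |w|\le\Lambda\}$. The map $(u,w)\mapsto(v_t,w)$ is a bi-Lipschitz bijection from $\mathcal D$ onto a rectangle.

### B. Truthfulness Exposes the Crease

**Lemma 3.** *There is a measurable $\varphi_t:\mathbb R\to[0,1]$ such that $f_t=\varphi_t(v_t)$ almost everywhere on $\mathcal D$.*

*Proof:* Let $\Pi_t(z)$ be the expected payment over the first $t$ rounds to participant 1 acting as a resident of $z$. Put

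$$U_t(x)=\max_z\Big[\Pi_t(z)-\sum_{j\le t}f_j(z)v_j(x)\Big],\qquad U_0=0.$$

Weak truthfulness for the truncated schedule says that the maximum is attained at $z=x$. The function $U_t$ is $2t$-Lipschitz, and the expression for $z=x$ touches it from below at $x$. Thus $\nabla U_t=-\sum_{j\le t}f_j\nabla v_j$ almost everywhere.

So $V=U_{t-1}-U_t$ satisfies $\nabla V=f_t\nabla v_t$ almost everywhere. In the coordinates $(v_t,w)$, it is a Lipschitz function on a rectangle with partial derivatives $(f_t,0)$. It therefore depends only on $v_t$, and so does its derivative. ∎

Fix a smooth $K_0:\mathbb R^2\to[0,1]$ equal to 1 for $|x|\le10$ and to 0 for $|x|\ge15$. Put $K(x)=K_0(x/\Lambda)$. Let $\psi(w)$ be $-1$ for $|w|\le1$, be $1$ for $1<|w|\le2$, and vanish elsewhere. For an integrable function $h$, define

$$\mathcal Ah(\theta,s)=\int h(x)\,\psi(x\cdot n_\theta-s)\,dx.$$

This transform detects a crease along the line $w=0$.

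**Lemma 4.** *For a small enough absolute constant ζ, the number $J_t=\mathcal A(Kf_t)(\ell_t)$ satisfies $J_t\ge2/5-C(e_t+1)/\Lambda$.*

*Proof:* Write $K$ in the coordinates $(u,w)$ and put $\varphi=\varphi_t$. For $|w|\le2$ we have $K(u,w)+K(u,-w)=2K(u,0)+O(\Lambda^{-2})$. By Lemma 3,

$$J_t=2\int_0^1\!\!\int K(u,0)\big[\varphi(F(u,w+1))-\varphi(F(u,w))\big]\,du\,dw+O(1/\Lambda).$$

For $|u|\le16\Lambda$, define $u^+$ by $F(u^+,w+1)=F(u,w)$. With $d=\sqrt5-2$, Eq. (2) gives

$$u^+=u+d+O(\zeta),\qquad \frac{\partial u^+}{\partial u}=\frac{F_u(u,w)}{F_u(u^+,w+1)}=1+O(\zeta/\Lambda).$$

Change variables from $u^+$ to $u$ in the first term. Since

$$K(u^+,0)\frac{\partial u^+}{\partial u}-K(u,0)=dK_u(u,0)+O(\zeta/\Lambda+\Lambda^{-2}),$$

we obtain

$$J_t=2d\int_0^1\!\!\int K_u(u,0)\,\varphi(F(u,w))\,du\,dw+O(\zeta+1/\Lambda).\tag{4}$$

The implied constants do not depend on ζ. Now let

$$\Gamma=\int_{10\Lambda\le|c-c_*|\le35\Lambda}\big|\varphi(c)-\mathbf 1_{c<c_*}\big|\,dc.$$

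The function $K_u(u,0)$ is $O(1/\Lambda)$, is supported on $9\Lambda\le|u|\le15\Lambda$, and has integral 1 over $u<0$. On that support, (3) shows that $F-c_*$ has the sign of $u$ and modulus in $[10\Lambda,35\Lambda]$. So the inner integral in (4) is at least $1-C\Gamma/\Lambda$.

Some participant must win, so the excess cost at $x$ is at least $|v_t-c_*|\,|f_t-\mathbf 1_{v_t<c_*}|$. Integrating over $\mathcal D\cap\{w\ge0\}$ and using $F_u\le2$ gives $625\pi\Lambda^2e_t\ge5\Lambda^2\Gamma$. Thus $\Gamma\le Ce_t$. The lemma follows because $2d>0.47$. ∎

### C. Privacy Hides Most Creases

For $\omega\in\{0,1\}^T$, let $p_\omega(x)$ be the probability that participant 1, residing at $x$, has win–loss record ω. Define

$$N(\ell)=\sum_\omega|\mathcal A(Kp_\omega)(\ell)|.$$

Since $f_t=\sum_{\omega:\omega_t=1}p_\omega$, we have $J_t\le N(\ell_t)$.

**Lemma 5.** *We have $\int_0^\pi\!\int_{\mathbb R}N\,ds\,d\theta\le C\Lambda^2\varepsilon^{3/2}$.*

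*Proof:* We first bound $\mathcal A$ in $L^2$. For bounded compactly supported $h$, the Fourier transform of $\mathcal Ah(\theta,\cdot)$ is $\hat h(\tau n_\theta)\hat\psi(\tau)$. Plancherel's theorem and polar coordinates give

$$\|\mathcal Ah\|_2^2=\frac1{2\pi}\int|\hat h(\xi)|^2\,\frac{|\hat\psi(|\xi|)|^2}{|\xi|}\,d\xi.$$

As ψ is even and has mean zero, $|\hat\psi(\tau)|\le C\min(\tau^2,1)$. Also, $\min(|\xi|^2,1)\le C\int_{|z|\le1}|e^{i\xi\cdot z}-1|^2dz$. Therefore

$$\|\mathcal Ah\|_2^2\le C\int_{|z|\le1}\|h(\cdot+z)-h\|_2^2\,dz.\tag{5}$$

Next we localize. Let $R=\lceil1/\varepsilon\rceil$. Using the bilinear hat functions of the grid $R\mathbb Z^2$, write $K$ as a sum of $O(\Lambda^2/R^2)$ pieces. Each piece $k$ takes values in $[0,1]$, is $O(\varepsilon)$-Lipschitz, and is supported in a square $x_0+[-R,R]^2$.

Fix a piece, and set

$$B=x_0+[-2R,2R]^2,\qquad q_\omega=p_\omega(x_0),\qquad \tilde p_\omega=\min(p_\omega,e^6q_\omega).$$

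Apply (1) with $j=3R$ to the event $\{\omega:p_\omega(x)>e^6q_\omega\}$. For $x\in B$, this gives $\sum_\omega(p_\omega-\tilde p_\omega)(x)\le CR\delta\le C\varepsilon^{3/2}$. Since $\|\mathcal Ah\|_1\le4\pi\|h\|_1$,

$$\sum_\omega\|\mathcal A(k(p_\omega-\tilde p_\omega))\|_1\le CR^2\varepsilon^{3/2}.\tag{6}$$

From now on omit records with $q_\omega=0$, for which $\tilde p_\omega=0$. For $x,x'\in B$ with $|x-x'|\le1$, put

$$d_\omega=(p_\omega(x)-e^\varepsilon p_\omega(x'))_++(p_\omega(x')-e^\varepsilon p_\omega(x))_+.$$

Privacy gives $\sum_\omega d_\omega\le2\delta$. The difference $|\tilde p_\omega(x)-\tilde p_\omega(x')|$ is at most $C\varepsilon q_\omega+d_\omega$, and it is also at most $e^6q_\omega$. Its square is thus at most $C\varepsilon^2q_\omega^2+Cq_\omega d_\omega$. Hence

$$\sum_\omega\frac{(\tilde p_\omega(x)-\tilde p_\omega(x'))^2}{q_\omega}\le C(\varepsilon^2+\delta)\le C\varepsilon^2.$$

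The same bound holds for $k\tilde p_\omega$, by the Lipschitz bound on $k$. Eq. (5) now gives $\sum_\omega\|\mathcal A(k\tilde p_\omega)\|_2^2/q_\omega\le CR^2\varepsilon^2$.

Each $\mathcal A(k\tilde p_\omega)$ is supported on a set of measure $O(R)$. By Cauchy–Schwarz and $\sum_\omega q_\omega=1$,

$$\sum_\omega\|\mathcal A(k\tilde p_\omega)\|_1\le C\sqrt R\cdot R\varepsilon\le CR^2\varepsilon^{3/2}.\tag{7}$$

Adding (6) and (7) over all pieces proves the lemma. ∎

*Proof of Theorem 2:* Take two parameters in the same cell. On the support of $K$, their $w$-coordinates differ by $O(c_2/\Lambda)$. Their test functions ψ therefore differ there on a set of area $O(c_2)$. Since $\sum_\omega p_\omega=1$, the function $N$ varies by at most $1/10$ within a cell when $c_2$ is small.

The parameter rectangle has area $2\pi\Lambda$. Writing $\bar e$ for the mean of the $e_t$, Lemmas 4 and 5 give

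$$\frac25-\frac{C(\bar e+1)}\Lambda\le\frac1T\sum_tN(\ell_t)\le C\Lambda\varepsilon^{3/2}+\frac1{10}.$$

Choose $c_1$ so that the right side is at most $1/5$. Then $\bar e+1\ge\Lambda/C$, which proves the theorem for small $\varepsilon_*$. ∎

The bound also adds across winners. Give each of $k$ pairs of participants its own copy of the subtasks, and place the first members of the pairs independently in $\mathcal B$. The proof applies to each pair with the other locations fixed. The excess cost is then $\Omega(kr\varepsilon^{-3/2})$.

**Corollary 6.** *Let $\gamma\ge3$, $\varepsilon_0>0$ and $\Delta\ge C/\varepsilon_0$. Every weakly truthful $\varepsilon_0$-geo-indistinguishable mechanism has excess cost $\Omega(\Delta)$ on some two-participant instance contained in a disk of radius Δ.*

*Proof:* Apply Theorem 2 with $r=\varepsilon/\varepsilon_0$. The radius and the lower bound are both of order $\varepsilon^{-1/2}/\varepsilon_0$. Choose ε to make the radius Δ. ∎

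On these instances, ignoring the bids is therefore optimal up to a constant factor.

## VI. Participant Selection with Lifelong Location Privacy

We add noise to each bid. The noise is correlated across rounds in a way that conceals the registered location. Its distribution in any single round, however, is exactly the same for every registered location. This removes the incentive to register falsely.

### A. Background

Rescale so that $r=1$, and let $0<\varepsilon\le1$. From now on, $R$ is the power of two in $[8/\varepsilon,16/\varepsilon)$. For a large absolute constant $C_1$, put

$$\sigma=C_1R\quad(\gamma\le2),\qquad\qquad\sigma=C_1R/\sqrt\varepsilon\quad(\gamma\ge3).$$

Let $\lambda(s)=e^{-s}/(1+e^{-s})^2$ be the logistic density, and let $m(s)=\lambda(s/\sigma)/\sigma$. Then

$$m(s+a)\le e^{|a|/\sigma}m(s),\qquad|m^{(j)}|\le C\sigma^{-j}m\quad(j\le4).\tag{8}$$

We use the Laplace mechanism, adaptive composition and post-processing [18]. In particular, Laplace noise of scale $b$ on a vector of $\ell_1$-sensitivity $\Delta$ has privacy loss at most $\Delta/b$. If $X$ is Laplace of scale $b$ and $F,F',F''$ are bounded and continuous, integration by parts gives the debiasing formula [13]

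$$\mathbb E[F(s+X)-b^2F''(s+X)]=F(s).\tag{9}$$

For independent Laplace variables $X_j$ of scales $\beta_j$, their characteristic functions give

$$\mathbb E\sin\Big(s+\sum_jX_j\Big)=\frac{\sin s}{\prod_j(1+\beta_j^2)}.\tag{10}$$

### B. The EverCSS Auction

Let ι be the convolution of $\max(s,2)$ with a fixed smooth even density supported in $[-1,1]$. It is nondecreasing and 1-Lipschitz, and it equals 2 for $s\le1$. Define

$$I_L(c)=\underline v_L+R\,\iota\big((c-\underline v_L)/R\big),\qquad g_L=I_L\circ v_L.$$

Then $c\le I_L(c)\le c+2R$ for $c\ge\underline v_L$. This adjustment flattens the cost near the sensing locations.

The administrator runs an independent *generator* for each participant. It takes his registered location and his bundles as input, and it never sees his claimed costs.

**Algorithm 1: One round of EverCSS**

1. Obtain the next number $y_i$ from each generator. Set $Z_i=y_i-g_{L_i}(z_i)$.
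2. Given the claim $c_i$, set $\tilde c_i=(I_{L_i}(c_i)+Z_i+\sigma\ln n)_+$.
3. Select a minimum-weight cover for the weights $\tilde c_i$, or use the greedy set cover rule. Break ties in a fixed order.
4. Pay each winner the supremum of the claims with which he would win, holding the noise and the other claims fixed. Pay losers nothing.

Payments are finite because every subtask has two bidders. We now describe the generator of a participant registered at $z$. We write $g=g_L$ for his current bundle.

### C. Generator for γ ≤ 2

At registration, obtain $Y$ by adding independent Laplace noise of scale $R$ to each coordinate of $z$. In each round, draw $y$ from the density

$$k(y\mid Y)=(1-R^2\partial_{Y_1}^2)(1-R^2\partial_{Y_2}^2)\,m(y-g(Y)).\tag{11}$$

### D. Generator for γ ≥ 3

Formula (11) fails when $g$ has creases. We instead correct the output distribution with a private sketch of $z$.

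**At registration.** Draw $Y$ with density $\nu(Y-z)$, where $\nu(w)=R^{-2}\lambda(w_1/R)\lambda(w_2/R)$. Let $Q=Y+[-R,R]^2$.

For $h=2R,R,R/2,\dots$, triangulate the grid $Y+(R,R)+h\mathbb Z^2$ using diagonals in direction $(1,1)$. For $h\le R$, let $\mathcal N_h$ be the nodes in the interior of $Q$ that belong to mesh $h$ but not to mesh $2h$. Let $\phi_{h,q}$ be the piecewise linear hat function of mesh $h$ at $q$. The sketch is

$$s_{h,q}=\phi_{h,q}(z)+\mathrm{Lap}(b_h)\quad(q\in\mathcal N_h),\qquad b_h=\frac{192}\varepsilon\min(h^{-1/4},h^{-3/4}).$$

Each entry receives independent noise when first needed and is then stored.

**In round $t$.** Fix a smooth probability density $\chi_0$ with compact support in $(-1,1)^2$, and let $\chi(w)=R^{-2}\chi_0(w/R)$. Define

$$\mu(y)=m(y-g(Y)),\qquad B_y(x)=\int\nu(Y'-x)\,m(y-g(Y'))\,dY',$$

$$D_y(x)=\frac{\chi(x-Y)}{\nu(x-Y)}\cdot\frac{m(y-g(x))-B_y(x)}{\mu(y)}.\tag{12}$$

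Let $\kappa=\varepsilon/(2000\sqrt R)$, and let $h_t$ be the largest power of two not exceeding $t^{-2}$.

**Algorithm 2: Output of the generator in round $t$**

1. Draw $y'$ and $y''$ independently from μ. Set $G=\arcsin(4D_{y'})$.
2. Each $q\in\mathcal N_h$ with $h_t\le h\le R$ is the midpoint of an edge $[q-e,q+e]$ of mesh $2h$. Set $a_{h,q}=G(q)-\frac12\big(G(q-e)+G(q+e)\big)$.
3. With sums over these $(h,q)$, and with fresh Laplace noise, compute
$$S=\sum a_{h,q}s_{h,q}+\Big[G(z)-\sum a_{h,q}\phi_{h,q}(z)+\mathrm{Lap}(20\kappa/\varepsilon)\Big].$$
4. Let $M=\prod_j(1+\beta_j^2)$, where the $\beta_j$ are the numbers $|a_{h,q}|b_h$ together with $20\kappa/\varepsilon$.
5. Output $y'$ with probability $\frac12+\frac M4\sin S$. Otherwise output $y''$.

## VII. Performance Analysis

We first show that the generators are well defined and have the required distribution. We then prove the three properties of EverCSS.

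### A. Distribution of the Noise

For a Lipschitz function $F$ on $Q$, define

$$[F]=R\,\sup_{J}\Big(\sup_J|F'|+\operatorname{Var}_JF'\Big),\qquad\|F\|=\sup_Q|F|+[F].$$

Here $J$ ranges over line segments in $Q$, $F'$ is the one-sided derivative along $J$, and Var is total variation. Since segments in $Q$ have length less than $3R$, the product and chain rules give

$$\|F_1F_2\|\le C\|F_1\|\|F_2\|,\qquad[\Phi\circ F]\le\sup|\Phi'|\,[F]+3\sup|\Phi''|\,[F]^2,\tag{13}$$

where the suprema are over $F(Q)$.

**Lemma 7.** *For every bundle, $g$ is 2-Lipschitz and $[g]\le CR$. If $|L|\le2$, then $g$ is smooth, and its derivatives of order $j=1,\dots,4$ are $O(R^{1-j})$.*

*Proof:* Choosing the first and last stops gives

$$v_L(x)=\min_{a,b\in L}\big(|x-a|+|x-b|+P_{ab}\big)$$

for constants $P_{ab}$. So $v_L$ and $g$ are 2-Lipschitz. Also, $v_L=\underline v_L$ on $L$. Hence $g$ is constant near any point at distance less than $R/2$ from $L$.

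At any other point $x$, choose a minimizing pair $(a,b)$. The function $I_L(|\cdot-a|+|\cdot-b|+P_{ab})$ touches $g$ from above at $x$. It is smooth near $x$, and its derivatives of order $j$ at $x$ are $O(R^{1-j})$. If $|L|\le2$, one pair is minimizing everywhere, which proves the second claim.

In general, along any line, $g(s)-Cs^2/R$ is touched from above at every point by a function with negative second derivative there. It is therefore concave, since otherwise subtracting a chord would produce an interior minimum. Together with $|g'|\le2$, this bounds the variation of $g'$ by $C$ on segments of length at most $3R$. ∎

**Lemma 8.** *In Algorithm 2, $G$ is well defined and κ-Lipschitz, and $M<2$. Moreover,*

$$\sup_x\Big|G(x)-\sum a_{h,q}\phi_{h,q}(x)\Big|\le\sqrt2\,\kappa\,t^{-2}.\tag{14}$$

*Proof:* Fix $y$ and let $\Phi(s)=m(y-s)/\mu(y)-1$. The second factor of (12) equals

$$\Phi(g(x))-\int\nu(Y'-x)\,\Phi(g(Y'))\,dY'.$$

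On $g(Q)$, Eq. (8) gives $|\Phi|\le CR/\sigma$, $|\Phi'|\le C/\sigma$ and $|\Phi''|\le C/\sigma^2$. So $\|\Phi\circ g\|\le CR/\sigma$, by Lemma 7 and (13).

For the integral, use $|\Phi(g(Y'))|\le e^{2|Y'-Y|/\sigma}-1$. The derivatives of $\nu(w)$ of order $j\le2$ are $O(R^{-2-j}e^{-|w|/R})$. As $\sigma\ge4R$, the derivatives of the integral of order $j=0,1,2$ are $O(R^{1-j}/\sigma)$ on $Q$. Its norm is thus also at most $CR/\sigma$.

The first factor of (12) has norm at most $C$. Hence $\|D_y\|\le CR/\sigma$, uniformly in $y$, $Y$ and $L$. For large $C_1$, it follows that $|4D_y|\le1/2$ and

$$[G]\le CR/\sigma\le\kappa R.$$

Since $G$ vanishes outside a compact subset of the interior of $Q$, it is κ-Lipschitz on the plane.

The piecewise linear interpolant of $G$ on mesh $2R$ is zero. The interpolants on meshes $h$ and $2h$ differ by $\sum_qa_{h,q}\phi_{h,q}$. The sum in (14) is therefore the interpolant on mesh $h_t$, and (14) follows from the Lipschitz bound.

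Finally, $|a_{h,q}|$ is at most $h$ times the variation of $G'$ on the corresponding open edge. Along one line of mesh $2h$ these edges are disjoint, so the numbers $|a_{h,q}|$ sum to at most $\kappa h$. At most $4R/h$ such lines meet the interior of $Q$. Thus

$$\sum_qa_{h,q}^2\le4\kappa^2Rh.$$

We have $hb_h^2=(192/\varepsilon)^2\min(h,1/h)^{1/2}$ and $\sum_h\min(h,1/h)^{1/2}<6$. Therefore

$$\sum_j\beta_j^2\le\frac{\kappa^2}{\varepsilon^2}\big(24\cdot192^2R+400\big)<\frac12,$$

so $M\le e^{1/2}<2$. ∎

**Lemma 9.** *For every registered location and every round, $Z_i$ has density $m$.*

*Proof:* Let $\gamma\le2$. By (8) and Lemma 7, each $Y$-derivative of $m(y-g(Y))$ of order $j=1,\dots,4$ has modulus at most $C(R/\sigma)R^{-j}m(y-g(Y))$. So (11) is nonnegative for large $C_1$. It integrates to one in $y$, because the derivatives of $m$ integrate to zero. Applying (9) in each coordinate gives $\mathbb E\,k(y\mid Y)=m(y-g(z))$.

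Let $\gamma\ge3$. Given $Y$ and $y'$, the variable $S$ equals $G(z)$ plus independent Laplace variables of scales $\beta_j$. By (10), Algorithm 2 outputs $y'$ with conditional probability

$$\tfrac12+\tfrac14\sin G(z)=\tfrac12+D_{y'}(z).$$

Eq. (12) gives $\int\mu(y)D_y(z)\,dy=0$. Given $Y$, the output therefore has density $\mu(y)(1+D_y(z))$. Averaging over $Y$, and using that ν is even, gives the density

$$B_y(z)+\big(m(y-g(z))-B_y(z)\big)\int\chi(z-Y)\,dY=m(y-g(z)).\qquad∎$$

### B. Lifelong Location Privacy

**Theorem 10.** *For $r>0$ and $0<\varepsilon\le1$, EverCSS is $(r,\varepsilon,0)$-private. For $\gamma\le2$, it is also $(\varepsilon/r)$-geo-indistinguishable.*

*Proof:* For a resident, $\tilde c_i=(y_i+\sigma\ln n)_+$. The winner lists and the other payments depend on his reports only through these weights. It thus suffices to analyze his generator.

For $\gamma\le2$, all outputs are post-processings of $Y$. Its privacy loss between $z$ and $z'$ is at most $\sqrt2|z-z'|/R\le\varepsilon|z-z'|$.

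For $\gamma\ge3$, let $|z-z'|\le1$. The generator reads the location in three places.

1. The point $Y$ has privacy loss at most $\sqrt2/R\le\varepsilon/4$.
2. Given $Y$, level $h$ of the sketch has $\ell_1$-sensitivity at most $4\min(1,1/h)$. Indeed, the hats of a mesh sum to one, and their gradients on a triangle have lengths $1/h$, $1/h$ and $\sqrt2/h$. The whole sketch therefore has loss at most $(\varepsilon/48)\sum_h\min(h,1/h)^{1/4}\le\varepsilon/4$.
3. The function $G$ is determined by $Y$, $y'$ and the bundle. By (14), the bracket in Step 3 has loss at most $2\sqrt2\,\varepsilon/(20t^2)$. These losses sum to less than $\varepsilon/4$.

By composition, the total loss is below ε for every schedule. ∎

### C. Approximate Social Cost Minimization

**Theorem 11.** *Suppose that the claims in a round are truthful and that some optimal cover has $k$ winners. The expected social cost of EverCSS is at most*

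$$\beta\big(\mathsf{OPT}+Ck\,r\,\varepsilon^{-\alpha}\ln n\big),$$

*where $\alpha=1$ for $\gamma\le2$ and $\alpha=3/2$ for $\gamma\ge3$. Here $\beta=1$ for exact selection and $\beta=1+\frac12+\dots+\frac1\gamma$ for greedy selection.*

*Proof:* Let $v_i$ be the true costs. The definition of the weights gives

$$v_i-(-Z_i-\sigma\ln n)_+\le\tilde c_i\le v_i+2R+\sigma\ln n+(Z_i)_+.$$

By Lemma 9, $\mathbb E(Z_i)_+=\sigma\ln2$ and $\mathbb E(-Z_i-\sigma\ln n)_+=\sigma\ln(1+1/n)\le\sigma/n$.

The selected cover weighs at most β times as much as any other cover. For greedy selection this is Chvátal's theorem [19]. Comparing with the given optimal cover bounds the expected social cost by

$$\beta\big(\mathsf{OPT}+k(2R+\sigma\ln 2n)\big)+\sigma.$$

Restoring the scale $r$ completes the proof. ∎

### D. Truthfulness

**Theorem 12.** *EverCSS is truthful, and a participant who claims his true cost never has negative utility.*

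*Proof:* Fix the registrations and all generator outputs. A participant's weight is nondecreasing in his claim. Under either selection rule, a winner still wins if his weight decreases. Each round thus offers him a threshold price that does not depend on his claim, as in [20]. Claiming the true cost is optimal and gives nonnegative utility. Claims have no effect on other rounds, so this holds even for adaptive bidding with knowledge of the noise.

With truthful claims, his utility in a round depends on his registration only through that round's $Z_i$. This variable is independent of the other generators and has density $m$ by Lemma 9. His expected utility is therefore the same for every registration. ∎

Theorem 1 follows from Section IV, Theorem 2, and Theorems 10–12 with exact selection. For $\gamma\ge3$, the instances with $k$ pairs show that the bound of Theorem 11 for exact selection is tight up to the factor $\ln n$.

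## VIII. Conclusions

A truthful sensing auction can protect base locations over arbitrarily many rounds. For two participants and small ε, truthfulness costs only a constant factor when trips have at most two stops. It costs a factor of order $\varepsilon^{-1/2}$ once three stops are allowed.

The results are asymptotic. Our constants are large, and the generators assume exact real arithmetic, integration and tour lengths. We do not hide what a participant's choice of bundles reveals. The lower bound uses truthfulness at every possible stopping round, so it does not cover mechanisms that know the schedule or its length in advance. The exact dependence on $n$, and the optimal loss for shorter schedules, remain open.
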